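# A Projection Approach to Stable Matchings on Generalized Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yokoi modeled many-to-many matching with lower quotas by giving each agent a strict preference order and a generalized matroid of feasible partner sets. Her main theorem states that, given a membership oracle and one feasible set for each agent, one can find a stable matching or conclude that none exists in $O(|E|^3)$ time. Here $E$ is the set of pairs and an oracle call costs one unit. Her proof extends each generalized matroid to a matroid and applies Fleiner's theorems on matroid kernels.

In this paper, we give a short proof directly from the exchange axioms. Each agent responds to a set of offers with the nearest feasible set, even if that set contains partners who made no offer. One new offer changes this response by at most one exchange. This fact yields both the correctness of deferred acceptance and, under the same assumptions, the better bound $O(|E|^2)$. It also shows that the stable matchings, if any exist, form a distributive lattice.

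## 1 Introduction

The deferred acceptance algorithm of Gale and Shapley [6] lets each college keep an acceptable subset of the offers received so far. Under upper quotas there always is such a subset. The same is true under matroid constraints, to which Fleiner [2, 3] extended the algorithm. Under lower quotas, the offers may contain no acceptable subset, and a stable matching may fail to exist.

Huang [9] decided the existence in polynomial time when each institute has upper and lower quotas on a laminar family of classes. His algorithm reserves room for future applicants by keeping a deficiency number for each class. Fleiner and Kamiyama [4] replaced this bookkeeping by a matroid and allowed quotas on both sides.

Yokoi [14] went further, allowing the feasible sets of each agent to form an arbitrary generalized matroid (g-matroid). Let $I$ and $J$ be the two sets of agents and let $E=I\times J$. Given a membership oracle and one feasible set for each agent, her main theorem [14, Theorem 4.13] solves the problem in $O(|E|^3)$ time. The proof closes each g-matroid under taking subsets. It shows that this *lower extension* is a matroid, that it preserves dominance, that its greedy algorithm can be simulated with the given oracle, and that the feasibility of its independent sets depends only on their spans. It then invokes two theorems of Fleiner: a kernel of two ordered matroids can be found efficiently, and all kernels have the same spans.

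We prove the theorem without the lower extension and without Fleiner's theorems. No external result is used. The proof has the following two parts.

**Projection onto Generalized Matroids.** For any set $A$ of offers, let $\pi(A)$ be the feasible set lexicographically nearest to $A$. We do not require $\pi(A)\subseteq A$. When an element is added to $A$, the set $\pi(A)$ stays the same, gains that element, or gains it in exchange for one other element. In particular, $\pi(A)$ is easy to update and its size is monotone in $A$.

**Deferred Acceptance with Projections.** We run deferred acceptance with projections in place of choice functions, so that each side holds a feasible set at all times. If the two sides end with the same set, that set is stable. Conversely, suppose that a stable matching $X^*$ exists. Then the final sets $X$ and $Y$ of the proposing and receiving sides satisfy
$$X\subseteq Y \quad\text{and}\quad |Y|\le |X^*|\le |X|,$$
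and so they coincide. The running time is $O(|E|(|I|+|J|))$, which is $O(|E|^2)$.

Several ingredients are known, although we prove all that we use. The description of a stable matching by two sets covering $E$, the monotone updating of these sets, and the counting argument for the lattice come from the choice function theory of Fleiner [3]; see also [1, 8]. Lemma 2.1 is the familiar description of the edges of a g-matroid polytope (cf. [7] and [11, Theorem 3.6]). Corollary 3.3 is an instance of the gross substitutes property [5, 10] and the law of aggregate demand [8]. Related properties hold for choice functions induced by M$^\natural$-concave functions, where the empty set is assumed to be feasible; see [12] and [11, Section 3.4]. The closest precursor of $\pi(A)$ is the feasible superset that Yokoi carries along in order to simulate an oracle [14, Proposition 3.3]. Our contribution is to choose this superset canonically and to run the whole argument on it. Lower quotas then need no separate treatment.

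Section 2 derives one lemma from the exchange axioms, and Section 3 applies it to projections. Section 4 proves the main theorem. Section 5, which the main theorem does not need, recovers the lattice structure. We do not treat the real-valued allocation model that is also studied in [14].

## 2 Generalized Matroids

We abbreviate $X\cup\{e\}$ to $X+e$ and $X\setminus\{e\}$ to $X-e$, and write $X\triangle Y$ for the symmetric difference. For a weight function $w$, let $w(X)=\sum_{e\in X}w(e)$.

A *generalized matroid* (*g-matroid*) $(S,\mathcal J)$ [13, 14] consists of a finite set $S$ and a nonempty family $\mathcal J\subseteq 2^S$ of *independent sets*, such that the following hold for all $X,Y\in\mathcal J$ and $e\in Y\setminus X$.

**(J1)** $X+e\in\mathcal J$, or $X+e-e'\in\mathcal J$ for some $e'\in X\setminus Y$.

**(J2)** $Y-e\in\mathcal J$, or $Y-e+e'\in\mathcal J$ for some $e'\in X\setminus Y$.

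The empty set need not be independent, which is what allows lower quotas.

**Lemma 2.1.** Let $(S,\mathcal J)$ be a g-matroid and let $w:S\to\mathbf R$. If exactly two independent sets $X$ and $Y$ have the maximum weight, then $|X\setminus Y|\le1$ and $|Y\setminus X|\le1$.

*Proof.* Take $e\in X\triangle Y$ with $|w(e)|$ largest. By symmetry, assume $e\in Y\setminus X$.

If $w(e)\ge0$, let $Z$ be the independent set $X+e$ or $X+e-e'$ given by (J1). The choice of $e$ gives $w(Z)\ge w(X)$. As $Z\ne X$, we have $Z=Y$.

If $w(e)<0$, let $Z$ be the independent set $Y-e$ or $Y-e+e'$ given by (J2). The choice of $e$ gives $w(Z)\ge w(Y)$. As $Z\ne Y$, we have $Z=X$. The claim follows in both cases. □

## 3 Preferences and Projections

Throughout this section, $(S,\mathcal J,\succ)$ is an *ordered g-matroid*, i.e., a g-matroid with a total order on $S$. We list the elements from best to worst as $e_1\succ e_2\succ\cdots\succ e_n$.

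### 3.1 Projection onto Ordered Generalized Matroids

Let $A,X,Y\subseteq S$ with $X\ne Y$. We say that $X$ is *nearer to $A$* than $Y$ if $X$ agrees with $A$ on the best element of $X\triangle Y$, i.e., this element lies in both $X$ and $A$ or in neither. Define
$$
w_A(e_l)=\begin{cases}\phantom{-}2^{-l}&\text{if } e_l\in A,\\ -2^{-l}&\text{if } e_l\notin A.\end{cases}
$$
Since $2^{-l}>\sum_{m=l+1}^n2^{-m}$, the set $X$ is nearer to $A$ than $Y$ if and only if $w_A(X)>w_A(Y)$. Thus nearness to $A$ is a strict total order on $2^S$, in which $A$ itself comes first.

The *projection* $\pi(A)$ is the independent set nearest to $A$. Equivalently, it is the unique maximizer of $w_A$ in $\mathcal J$. Note that $\pi(A)=A$ for $A\in\mathcal J$.

**Example 3.1.** Let $\mathcal J=\{X\subseteq S : p\le|X|\le q\}$ for integers $0\le p\le q\le n$. If $|A|>q$, then $\pi(A)$ consists of the best $q$ elements of $A$. If $|A|<p$, then $\pi(A)$ consists of $A$ and the worst $p-|A|$ elements outside $A$, which act as placeholders. ■

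The next lemma is the key to the proof.

**Lemma 3.2.** For $A\subseteq S$ and $e\in S\setminus A$, let $X=\pi(A)$ and $Y=\pi(A+e)$. If $X\neq Y$, then $Y\setminus X=\{e\}$ and $|X\setminus Y|\le1$.

*Proof.* The function $w_{A+e}$ arises from $w_A$ by raising the weight of $e$. This change makes $Y$ overtake $X$, so $e\in Y\setminus X$. Let $w$ agree with both functions on $S-e$, and choose $w(e)$ so that $w(X)=w(Y)$.

The weight of $e$ does not affect the comparison of two sets that both avoid $e$ or both contain $e$. Hence, under $w$, the set $X$ is the unique heaviest independent set avoiding $e$, and $Y$ is the unique heaviest one containing $e$. So $X$ and $Y$ are the only maximizers of $w$ in $\mathcal J$, and Lemma 2.1 applies. □

Adding elements one at a time, we obtain the following monotonicity.

**Corollary 3.3.** If $A\subseteq A'\subseteq S$, then $\pi(A')\subseteq\pi(A)\cup(A'\setminus A)$ and $|\pi(A)|\le|\pi(A')|$. ■

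The same lemma tells us how to compute projections. As in [14], a call to the membership oracle of $\mathcal J$ takes unit time, and so does a comparison in $\succ$.

**Corollary 3.4.** When one element is added to or removed from $A$, the projection $\pi(A)$ can be updated in $O(|S|)$ time.

*Proof.* Let $X$ be the old projection and $e$ the element. By Lemma 3.2, the new projection has the form $X$, $X+e$ or $X+e-e'$ after an addition, and the form $X$, $X-e$ or $X-e+e'$ after a removal. Test these $O(|S|)$ candidates with the oracle, and take the independent one nearest to the new set. Two candidates differ in at most three known elements, so they can be compared in constant time from the definition of nearness. □

### 3.2 Dominance Relation

Following [14], a set $X\in\mathcal J$ *dominates* $e\in S\setminus X$ if $X+e\notin\mathcal J$ and there is no $e'\in X$ with $e\succ e'$ and $X+e-e'\in\mathcal J$.

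**Lemma 3.5.** The following hold for every $A\subseteq S$.

1. The set $\pi(A)$ dominates every element of $A\setminus\pi(A)$.
2. If an independent set $X\subseteq A$ dominates every element of $A\setminus X$, then $X=\pi(A)$.

*Proof.* 1. Let $X=\pi(A)$ and $e\in A\setminus X$. The set $X+e$ is nearer to $A$ than $X$, and so is $X+e-e'$ for each $e'\in X$ with $e\succ e'$. Hence none of them is independent.

2. Suppose that $Y=\pi(A)$ differs from $X$. Then $Y$ agrees with $A$ on the best element $e$ of $X\triangle Y$. Since $X\subseteq A$, this forces $e\in Y\setminus X$ and $e\in A$. By (J1), either $X+e\in\mathcal J$, or $X+e-e'\in\mathcal J$ for some $e'\in X\setminus Y$, where $e\succ e'$ by the choice of $e$. Thus $X$ does not dominate $e$, a contradiction. □

## 4 Stable Matchings on Generalized Matroids

### 4.1 Model Formulation

We recall the model of [14]. Let $I$ and $J$ be disjoint nonempty finite sets of agents, and let $E=I\times J$. For $k\in I\cup J$, let $E_k$ be the set of pairs involving $k$. An *instance* assigns an ordered g-matroid $(E_k,\mathcal J_k,\succ_k)$ to each agent $k$.

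**Definition 4.1.** A set $X\subseteq E$ is a *stable matching* if it has the following properties.

1. $X\cap E_k\in\mathcal J_k$ for each $k\in I\cup J$.
2. Each $e=(i,j)\in E\setminus X$ is dominated by $X\cap E_i$ in $(E_i,\mathcal J_i,\succ_i)$ or by $X\cap E_j$ in $(E_j,\mathcal J_j,\succ_j)$. ■

In these two cases we say that $X$ dominates $e$ *on side $I$* and *on side $J$*, respectively.

### 4.2 Characterization through Projection

Let $\pi_k$ be the projection of agent $k$. For $A\subseteq E$, define
$$
\pi_I(A)=\bigcup_{i\in I}\pi_i(A\cap E_i),\qquad \pi_J(A)=\bigcup_{j\in J}\pi_j(A\cap E_j).
$$
Each of $\{E_i\}_{i\in I}$ and $\{E_j\}_{j\in J}$ is a partition of $E$. Hence Corollary 3.3 and Lemma 3.5, applied agent by agent, carry over to $\pi_I$ and $\pi_J$.

We call a pair $(A,B)$ of subsets of $E$ a *certificate* of $X$ if
$$
A\cup B=E\quad\text{and}\quad A\cap B=\pi_I(A)=\pi_J(B)=X.
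$$

**Lemma 4.2.** If $A\cup B=E$ and $\pi_I(A)=\pi_J(B)=X$, then $X$ is a stable matching. Conversely, every stable matching has a certificate.

*Proof.* In the first claim, $X\cap E_k$ is a projection for every agent $k$, and so it is independent. Each $e\in E\setminus X$ lies in $A$ or in $B$. By Lemma 3.5(1), it is dominated on side $I$ or on side $J$.

For the converse, let $X$ be stable. Let $A$ consist of $X$ and the pairs that $X$ dominates on side $I$, and let $B=X\cup(E\setminus A)$. Then $A\cup B=E$ and $A\cap B=X$. By stability, $X$ dominates every pair of $B\setminus X$ on side $J$. Lemma 3.5(2) now gives $\pi_I(A)=\pi_J(B)=X$. □

**Lemma 4.3.** Let $(A^*,B^*)$ be a certificate of $X^*$. If $A^*\subseteq A\subseteq E$ and $B\subseteq B^*$, then
$$\pi_I(A)\subseteq A\cap B^*,\tag{1}$$
$$A^*\cap B\subseteq\pi_J(B),\tag{2}$$
$$|\pi_J(B)|\le|X^*|\le|\pi_I(A)|.\tag{3}$$

*Proof.* Apply Corollary 3.3 to $A^*\subseteq A$ on side $I$ and to $B\subseteq B^*$ on side $J$. This gives (3), together with
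$$
\pi_I(A)\subseteq X^*\cup(A\setminus A^*),\qquad X^*\subseteq\pi_J(B)\cup(B^*\setminus B).
$$
The first inclusion implies (1), because $X^*=A^*\cap B^*$ and $E\setminus A^*\subseteq B^*$. Intersecting the second with $B$ gives (2), because $X^*\cap B=A^*\cap B$. □

### 4.3 Algorithm for Finding a Stable Matching

In the following algorithm, $A$ is the set of pairs not yet rejected and $B$ is the set of pairs offered so far.

**Algorithm: Projected Deferred Acceptance (PDA)**

**Step 1.** Set $A:=E$ and $B:=\emptyset$.

**Step 2.** Perform the following operations, in any order, until neither is possible.

- *Offer:* take a pair $e\in\pi_I(A)\setminus B$ and add it to $B$.
- *Reject:* take a pair $e\in(A\cap B)\setminus\pi_J(B)$ and remove it from $A$.

**Step 3.** If $\pi_I(A)=\pi_J(B)$, return this set. Otherwise, report that no stable matching exists.

Each pair is offered at most once and rejected at most once, so the algorithm terminates.

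**Proposition 4.4.** Any set returned by PDA is a stable matching. If a stable matching exists, then PDA returns a set.

*Proof.* Only members of $B$ are removed from $A$, so $A\cup B=E$ holds throughout. The first claim thus follows from Lemma 4.2.

Suppose that a stable matching exists, and let $(A^*,B^*)$ be a certificate of it. We claim that
$$A^*\subseteq A\quad\text{and}\quad B\subseteq B^*\tag{4}$$
hold throughout. They hold after Step 1. As long as they hold, an offered pair lies in $B^*$ by (1), and a rejected pair lies outside $A^*$ by (2). Hence each operation preserves (4).

At the end of Step 2, we have $\pi_I(A)\subseteq A$ by (1), and neither operation is possible. Therefore
$$\pi_I(A)\subseteq A\cap B\subseteq\pi_J(B).\tag{5}$$
By (3), these three sets are equal, and Step 3 returns this set. □

**Proposition 4.5.** Given a membership oracle and one independent set of each $\mathcal J_k$, PDA can be run in $O(|E|(|I|+|J|))$ time.

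*Proof.* The given independent set of agent $k$ is its own projection. From it, at most $|E_k|$ single-element changes lead to $E_k$ (if $k\in I$) or to $\emptyset$ (if $k\in J$), as Step 1 requires. Step 2 makes at most $|E_k|$ further changes to the set of agent $k$. By Corollary 3.4, the total time for maintaining the projections is of order
$$\sum_{k\in I\cup J}|E_k|^2=|E|(|I|+|J|).$$

To select operations, keep a doubly linked list of the pairs to which an operation applies. Whether a pair is listed depends only on its membership in $A$, $B$, $\pi_I(A)$ and $\pi_J(B)$. By Lemma 3.2, one operation changes these memberships for at most two pairs. Thus the list costs $O(|E|)$ time in total, as does Step 3. □

Together, the two propositions prove the main theorem. Since $|I|+|J|\le2|E|$, it contains [14, Theorem 4.13].

**Theorem 4.6.** Suppose that each agent has an ordered g-matroid, given with a unit-cost membership oracle and one independent set. Then, in $O(|E|(|I|+|J|))$ time, one can decide whether a stable matching exists and find one if it does. ■

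## 5 Structure of Stable Matchings

Lemma 4.3 also yields the lattice structure. Let $\mathfrak S$ be the set of stable matchings of an instance. For $X,X'\in\mathfrak S$, define
$$X\vee X'=\pi_I(X\cup X'),\qquad X\wedge X'=\pi_J(X\cup X').$$

**Lemma 5.1.** Let $(A,B)$ and $(A',B')$ be certificates of $X$ and $X'$. Then $(A\cup A',B\cap B')$ is a certificate of $X\vee X'$, and $(A\cap A',B\cup B')$ is a certificate of $X\wedge X'$. Moreover, $|X\cap E_k|=|X'\cap E_k|$ for every agent $k$.

*Proof.* Put $\hat A=A\cup A'$ and $\hat B=B\cap B'$. Then $\hat A\cup\hat B=E$. Applying Lemma 4.3 to $(\hat A,\hat B)$, once with each certificate, we obtain
$$\pi_I(\hat A)\subseteq\hat A\cap\hat B\subseteq\pi_J(\hat B).$$
By (3), these are one and the same set $Z$, and $|Z|=|X|=|X'|$. So $(\hat A,\hat B)$ is a certificate of $Z$.

We have $Z=\hat A\cap\hat B\subseteq X\cup X'\subseteq\hat A$. By Lemma 3.5(1), $Z$ dominates every pair of $(X\cup X')\setminus Z$ on side $I$. Hence $Z=X\vee X'$ by Lemma 3.5(2). Interchanging the two sides gives the claim for $X\wedge X'$.

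Finally, Corollary 3.3 gives $|X\cap E_i|\le|Z\cap E_i|$ for $i\in I$ and $|X\cap E_j|\ge|Z\cap E_j|$ for $j\in J$. Since $|X|=|Z|$, all these are equalities. The same holds for $X'$. □

**Theorem 5.2.** If $\mathfrak S\ne\emptyset$, then $(\mathfrak S,\vee,\wedge)$ is a distributive lattice, and PDA returns its greatest element. Each agent has the same number of partners in all stable matchings.

*Proof.* By Lemma 5.1, the certificates are closed under the two operations $(A\cup A',B\cap B')$ and $(A\cap A',B\cup B')$, so they form a distributive lattice. By Lemmas 4.2 and 5.1, the map $(A,B)\mapsto A\cap B$ sends this lattice onto $\mathfrak S$ and turns its operations into $\vee$ and $\wedge$. Hence $\mathfrak S$ inherits the identities that define a distributive lattice.

Since (5) holds with equality, the final pair $(A,B)$ of PDA is a certificate. It is the greatest one, because (4) holds for every certificate $(A^*,B^*)$. The last claim is part of Lemma 5.1. □

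**Remark 5.3.** Our lattice operations are those of [14, Corollary 4.9]. There, each agent applies a function $C$ that scans a set $A$ from best to worst, and keeps an element whenever the kept elements still lie in some independent set. As $X\vee X'$ and $X\wedge X'$ are subsets of $X\cup X'$, it suffices to check that $C(A)=\pi(A)\cap A$.

Let $U=\pi(A)$, and take $V\in\mathcal J$ containing $C(A)$. The scanning rule gives $V\cap A=C(A)$. Suppose that $(U\triangle V)\cap A$ is nonempty, and let $e$ be its best element. If $e$ were in $U\setminus V$, the scan would have kept it, so $e\in V\setminus U$. Then (J1) gives an independent set $U+e$ or $U+e-e'$ with $e'\in U\setminus V$, where $e'\notin A$ or $e\succ e'$. This set is nearer to $A$ than $U$, a contradiction. ■

## References

[1] A. Alkan and D. Gale: Stable schedule matching under revealed preference, *Journal of Economic Theory*, **112** (2003), pp. 289–306.

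[2] T. Fleiner: A matroid generalization of the stable matching polytope, *Proc. 8th IPCO*, Springer-Verlag, 2001, pp. 105–114.

[3] T. Fleiner: A fixed-point approach to stable matchings and some applications, *Mathematics of Operations Research*, **28** (2003), pp. 103–126.

[4] T. Fleiner and N. Kamiyama: A matroid approach to stable matchings with lower quotas, *Mathematics of Operations Research*, **41** (2016), pp. 734–744.

[5] S. Fujishige and Z. Yang: A note on Kelso and Crawford's gross substitutes condition, *Mathematics of Operations Research*, **28** (2003), pp. 463–469.

[6] D. Gale and L. S. Shapley: College admissions and the stability of marriage, *American Mathematical Monthly*, **69** (1962), pp. 9–15.

[7] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova: Combinatorial geometries, convex polyhedra, and Schubert cells, *Advances in Mathematics*, **63** (1987), pp. 301–316.

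[8] J. W. Hatfield and P. R. Milgrom: Matching with contracts, *American Economic Review*, **95** (2005), pp. 913–935.

[9] C.-C. Huang: Classified stable matching, *Proc. 21st SODA*, SIAM, 2010, pp. 1235–1253.

[10] A. S. Kelso, Jr. and V. P. Crawford: Job matching, coalition formation, and gross substitutes, *Econometrica*, **50** (1982), pp. 1483–1504.

[11] K. Murota: Discrete convex analysis: A tool for economics and game theory, *Journal of Mechanism and Institution Design*, **1** (2016), pp. 151–273. Revised version: arXiv:2212.03598.

[12] K. Murota and Y. Yokoi: On the lattice structure of stable allocations in a two-sided discrete-concave market, *Mathematics of Operations Research*, **40** (2015), pp. 460–473.

[13] É. Tardos: Generalized matroids and supermodular colourings, *Matroid Theory* (A. Recski and L. Lovász, eds.), North-Holland, Amsterdam, 1985, pp. 359–382.

[14] Y. Yokoi: A generalized polymatroid approach to stable matchings with lower quotas, *Mathematics of Operations Research*, **42** (2017), pp. 238–255. Statement numbers refer to the technical report METR 2015–21, University of Tokyo, 2015.
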